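# A Tight Limit on the Linear Speedup of Federated Averaging in Overparameterized Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

When one model fits every training sample, Federated Averaging (FedAvg) converges geometrically. We determine, up to absolute constants, how its worst-case rate depends on the number of devices $N$ and the number of local steps $E$. Let $\rho$ be the ratio between the smoothness of the sample losses and that of the local objectives. Qu, Lin, Li, Zhou and Zhou state a linear speedup for all $N\le\rho$. We show that for $E\ge2$ and a constant step size, the speedup stops at $N\approx1+\sqrt{\rho/E}$. For $N\le\rho$ and arbitrary step size schedules, including adaptive and unbounded ones, a round is worth at best
$$\Theta\big(\min\{NE,\;E+\sqrt{E\rho}+N\}\big)$$
steps of serial SGD. The lower bound holds with high probability on a single problem in which all devices have the same data. We also determine the server step size needed to restore linear speedup, and the best constant-step rate for linear regression.

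## 1 Introduction

In federated learning, devices train a shared model without exchanging their data. The standard algorithm is FedAvg (McMahan et al., 2017), in which each of $N$ devices takes $E$ stochastic gradient steps and a server averages the results. Ideally such a round would do the work of $NE$ serial steps. This property is called linear speedup.

Overparameterized problems make linear speedup harder to obtain. Their gradient noise vanishes at the solution, so there is no noise floor for averaging to lower. Extra devices help by permitting a larger step size. Suppose the sample losses are $l$-smooth and the objectives are $L$-smooth. For $E=1$, the step size can grow in proportion to $N$ until $N$ reaches $\rho=l/L$ (Ma et al., 2018). For $E\ge2$ two difficulties appear:

1) **Local instability:** a step size well above $1/l$ may be safe for the average of $N$ gradients, but each device applies it to a single gradient.

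2) **Shared bias:** devices evaluate gradients at noisy points. On a non-quadratic objective their errors can have a common direction, which averaging preserves.

Qu et al. (2023, Theorems 5 and 6) state that FedAvg keeps a speedup of order $N/E$ per step throughout the range $N\le\rho$. They note that the bound of Qin et al. (2022) avoids the factor $1/E$ but has no speedup in $N$. Can both benefits be had together? How many devices can FedAvg use, and can a step size schedule raise that number? We answer these questions with matching bounds.

| Setting | Previously | This paper |
|---|---|---|
| Constant step size | $\Omega(S_{\rm c})$ proved, $\Omega(N)$ stated | $\Theta(S_{\rm c})$ |
| Any schedule | $\Omega(\max\{S_{\rm c},N\})$ | $\Theta(\max\{S_{\rm c},N\})$ |
| Linear regression, constant step size, $N=\rho$, $E$ fixed | $\Omega(N)$ stated | $\Theta(N^{E/(2E-1)})$ |

*Table 1: The best exponent $s$ in a guarantee $\exp(-sR\mu/l)$ after $R$ rounds, for $\mu$-strongly convex objectives with $L\ge6000\mu$, $E\ge2$ and $N\le\rho$. Here $S_{\rm c}=\min\{NE,\max\{E,\sqrt{E\rho}\}\}$. "Stated" refers to Qu et al. (2023).*

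### 1.1 Our Contributions

First, we prove a lower bound for FedAvg under interpolation that holds for all step size schedules at once and is tight up to an absolute constant (Theorems 1 and 2). For constant step sizes it also locates the point where divergence begins. A lower bound for convex objectives follows.

Second, we show how large a server step size must be to recover linear speedup (Theorem 3). At $NE=\rho$, with a constant local step size, order $\sqrt N$ is necessary and sufficient.

Third, we find the best constant-step rate for linear regression for all $N$ and $E$ (Theorem 4). This gives an elementary counterexample to Theorems 5 and 6 of Qu et al. (2023). Their other theorems are not affected.

### 1.2 Connections with Earlier Upper and Lower Bounds

The general upper bound that we match is essentially known. Under interpolation, the analysis of Gorbunov et al. (2021) gives the iteration complexity
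$$\tilde{\mathcal O}\big((EL+l/N+\sqrt{(E-1)lL})/\mu\big).$$
Qin et al. (2022) showed that a step size of order $1/l$ is safe for any $E$. Theorem 2 combines these rates with that of Ma et al. (2018), and we prove it only for completeness. What is new is that the cross term $\sqrt{ElL}$ is necessary, and that schedules can do no better than the best of these three rates.

The lower bounds for FedAvg of Woodworth et al. (2020) and Glasgow et al. (2022) use constant step sizes, together with noise or heterogeneity that persists at the solution. We borrow their idea that noise and non-quadratic curvature produce a bias. The convex lower bounds of Qin et al. (2022) and Patel et al. (2024) allow a shared minimizer, but rely on differences between the devices. Giving each sample its own coordinate, as we do, is a familiar device in stochastic convex optimization (Shalev-Shwartz et al., 2009).

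Novoselov et al. (2026) study arbitrary algorithms under interpolation. For convex sample losses they prove a lower bound of order $\min\{L,\ \min\{L,l/E\}/R^2+l/(NER)\}$, up to logarithms. For large $R$ this is consistent with full linear speedup, so it does not detect the obstruction studied here.

## 2 Setup

We minimize $F=\frac1N\sum_{k=1}^NF_k$, where $F_k(w)$ is the average of the losses $\ell(w;\xi)$ over the finitely many samples $\xi$ on device $k$.

### 2.1 The Federated Averaging (FedAvg) Algorithm

All devices start at $w_0$. At time $t$, device $k$ draws a uniform sample $\xi_t^k$ from its data, independently of all other draws, and updates
$$
v_{t+1}^k=w_t^k-\alpha_t\nabla\ell(w_t^k;\xi_t^k),\qquad
w_{t+1}^k=\begin{cases}v_{t+1}^k&\text{if }E\nmid t+1,\\ \frac1N\sum_iv_{t+1}^i&\text{if }E\mid t+1.\end{cases}
$$
There are $R$ rounds and $T=RE$ steps. We write $\bar w_t=\frac1N\sum_kw_t^k$.

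### 2.2 Assumptions

We use the assumptions of Qu et al. (2023, Section 5.1), with $\mu\le L\le l$.

**Assumption 1 (Sample losses).** Each $\ell(\cdot;\xi)$ is nonnegative, convex and $l$-smooth.

**Assumption 2 (Local objectives).** Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 3 (Interpolation).** Some $w^*$ satisfies $\ell(w^*;\xi)=0$ for every sample $\xi$.

Call this class $\mathcal P(l,L,\mu)$. Put $\rho=l/L$ and $\kappa=l/\mu$, and define
$$
S_{\rm c}=\min\big\{NE,\max\{E,\sqrt{E\rho}\}\big\},\qquad S=\max\big\{S_{\rm c},\min\{N,\rho\}\big\}.
$$
A step size rule has *exponent* $s$ if $\mathbb EF(\bar w_T)=\mathcal O(Le^{-sR/\kappa}\|w_0-w^*\|^2)$, uniformly over $R$ and the class. Linear speedup means an exponent of order $NE$.

If $N\le\rho$, every nonnegative sequence $(\alpha_t)$ is called *admissible*. If $N>\rho$, we also require $\alpha_t\le2/L$. This loses nothing for constant step sizes, because any $\alpha>2/L$ diverges on the loss $\frac L2\|w\|^2$.

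## 3 The Limit of Linear Speedup for Federated Averaging

### 3.1 Strongly Convex and Smooth Objectives

Our main result is the following lower bound. Throughout, $C=35000$. The constants are not optimized.

**Theorem 1.** *Let $L\ge6000\mu>0$. For all $N,E,R$ and $p\in(0,1)$, there are a problem in $\mathcal P(l,L,\mu)$ with the same data on every device, a point $w_0$ with $\|w_0-w^*\|=1$, and an event of probability at least $1-p$ on which the following hold.*

*(a) Every admissible schedule satisfies*
$$F(\bar w_T)\ge\frac\mu3\exp\Big(-\frac{CSR}{\kappa}\Big).$$

*(b) If $E\ge2$, every admissible constant step size $\alpha$ satisfies*
$$F(\bar w_T)\ge\frac\mu3\Big(1+\frac{\mu\alpha}2\Big)^T\exp\Big(-\frac{CS_{\rm c}R}{\kappa}\Big).$$

The event does not depend on the schedule. The step sizes may therefore be chosen adaptively, even with knowledge of future samples. Both exponents are attained.

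**Theorem 2.** *For every problem in $\mathcal P(l,L,\mu)$, the constant step size $\alpha=S_{\rm c}/(48El)$ gives*
$$\mathbb EF(\bar w_T)\le\frac L2\exp\Big(-\frac{S_{\rm c}R}{192\kappa}\Big)\|w_0-w^*\|^2 .$$
*If $S>S_{\rm c}$, the bound holds with $S$ in place of $S_{\rm c}$ when the last step of each round has size $S/(48l)$ and the others have size zero.*

**Proof sketch of Theorem 1.** The hard objective has curvature of order $\mu$ inside a cone of aperture about $\sqrt{\mu/L}$, and a penalty with curvature of order $L$ outside it. The minimizer is the apex. Each sample moves its device in a new direction orthogonal to the axis. Once a device has left the cone, the penalty pushes it back along the normal to the wall, and this normal has a component pointing away from the apex. That component is the same on all devices, so it survives averaging.

We evaluate one potential at a local iterate and at the average iterate. The average can make progress only while the devices are near the cone, and at those times the two values are close. Large steps increase the local value, so few of them can be useful. The exception is the last useful step of a round, which accounts for the term $\min\{N,\rho\}$ in $S$. The full proof is in Appendix A.

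**Linear speedup.** For $E\ge2$ and a constant step size, linear speedup holds exactly when $N=\mathcal O(1+\sqrt{\rho/E})$. Further devices improve the exponent by at most a constant factor. Beyond this range, schedules give linear speedup only if $E=\mathcal O(1)$.

Since $CS_{\rm c}/(E\kappa)\le6$, the bound in (b) grows geometrically once $\alpha$ exceeds an absolute multiple of $S_{\rm c}/(El)$. The step size of Theorem 2 is thus within a constant factor of the largest safe one.

**Communication complexity.** Minibatch SGD with the same $NE$ gradients per round has exponent of order $\min\{NE,\rho\}$ (Ma et al., 2018). It keeps linear speedup up to $E\approx\rho/N$. For $1\ll N\le\sqrt\rho$, FedAvg keeps it only up to $E\approx\rho/N^2$, and so must communicate $N$ times as often. At $N=\rho^{2/3}$ and $E=\rho^{1/3}$, the exponent of minibatch SGD exceeds that of every FedAvg schedule by a factor of order $\rho^{1/3}$.

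**Comparison with related works.** For $N\le\rho$, Theorem 5 of Qu et al. (2023) asserts an exponent of order $N$ with a constant step size. This is too small by a factor $E$ when $N\le\sqrt{\rho/E}$. It is unattainable when $E\ge2$ and $N\gg\max\{E,\sqrt{E\rho}\}$.

Their proof requires $2(1+2l^2\alpha^2)\le3$, that is, $\alpha\le1/(2l)$. It meets this condition by multiplying a step size of order $N/(El)$ by a small constant. That constant must depend on $N$.

**Partial participation.** Suppose each round uses $K$ devices drawn uniformly without replacement. Then all our results hold with $K$ in place of $N$. The lower bounds use identical devices, and the upper bounds apply to each round conditionally on its active set.

### 3.2 Convex Smooth Objectives

**Corollary 1.** *For all $N,E,R$ and $p\in(0,1)$, there is a problem in $\mathcal P(l,L,0)$ with $\|w_0-w^*\|=1$ on which, with probability at least $1-p$, every admissible schedule satisfies*
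$$\min_{t\le T}F(\bar w_t)\ge\frac1{3e}\min\Big\{\frac L{6000},\frac l{CSR}\Big\}.$$
*For $E\le\rho$ this is tight: the better schedule of Theorem 2 gives $\min_{t\le T}\mathbb EF(\bar w_t)\le\min\{L/2,\,96l/(SR)\}\|w_0-w^*\|^2$ on the whole class.*

## 4 Linear Speedup with a Server Step Size

A common variant of FedAvg moves the server model from $w$ to $w+\eta(v-w)$, where $v$ is the average of the local models and $\eta\ge1$. Our construction also limits what this can achieve.

**Theorem 3.** *(a) On the problem and event of Theorem 1, if $C\eta S\le\kappa$, every admissible schedule satisfies*
$$F(\bar w_T)\ge\frac\mu3\exp\Big(-\frac{2C\eta SR}\kappa\Big).$$
*For $E\ge2$ and constant local step sizes, $S$ may be replaced by $S_{\rm c}$ in both places.*

*(b) If $\eta S_{\rm c}\le\min\{NE,\rho\}$, the local step size $S_{\rm c}/(48El)$ has exponent $\eta S_{\rm c}/192$.*

**Linear speedup.** Let $E\ge2$ and $NE\le\rho$, and keep the local step size constant. By (a), an exponent $cNE$ forces either $\eta\ge cNE/(2CS_{\rm c})$ or $\eta>\kappa/(CS_{\rm c})\ge NE/(CS_{\rm c})$. With (b), the smallest server step size that gives linear speedup is therefore
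$$\eta=\Theta(NE/S_{\rm c})=\Theta\big(1+N\sqrt{E/\rho}\big).$$
At $NE=\rho$ this is $\Theta(\sqrt N)$. The same scaling appears in the bounded-variance analyses of Karimireddy et al. (2020) and Fradin et al. (2025).

## 5 Overparameterized Linear Regression Problems

Quadratic objectives have no shared bias, but local instability remains. Let $s_*$ be the unique positive root of
$$s\,(1+s^2/\rho)^{E-1}=N,$$
and put $\bar s=\min\{\rho,\max\{1,s_*\}\}$. The next theorem shows that the best constant-step exponent is $\Theta(E\bar s)$ when $L\ge16\mu$.

**Theorem 4.** *(a) For every problem in $\mathcal P(l,L,\mu)$ with quadratic $F_k$, the step size $\alpha=\bar s/(2l)$ gives*
$$\mathbb EF(\bar w_T)\le\frac L2\exp\Big(-\frac{\bar sT}{2\kappa}\Big)\|w_0-w^*\|^2 .$$

*(b) The class contains a linear regression problem on which $\mathbb EF(\bar w_T)$ grows geometrically for every constant $\alpha\ge8\bar s/l$ and every $w_0\neq w^*$.*

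*(c) If $L\ge16\mu$, it contains one on which $F(\bar w_T)\ge e^{-32\bar sT/\kappa}F(w_0)$ for every constant $\alpha\le8\bar s/l$.*

**Linear speedup.** If $N\le\sqrt{\rho/E}$, then $s_*\ge N/e$. Conversely, $N/s_*\ge1+(E-1)s_*^2/\rho$. For $E\ge2$, linear speedup therefore ends at the same point as in Section 3. Further devices still give a sublinear gain: for $N=\rho\to\infty$ and fixed $E$, we have $\bar s\sim N^{E/(2E-1)}$.

**A concrete counterexample.** Give each of $N$ devices the $N$ standard basis vectors of $\mathbb R^N$, with labels zero and the squared loss. Then $l=1$ and $L=\mu=1/N$. This is the problem used in the proof of (b).

For $E=2$, Theorems 5 and 6 of Qu et al. (2023) both assert the rate $e^{-\Omega(T)}$, uniformly in $N$. But $\bar s\le N^{2/3}$, so step sizes $\alpha\ge8N^{2/3}$ diverge. For smaller step sizes and $N\ge16^3$, Jensen's inequality gives
$$\mathbb EF(\bar w_T)\ge(1-\alpha/N)^{2T}F(w_0)\ge e^{-32T/N^{1/3}}F(w_0).$$

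## 6 Concluding Remarks

In the overparameterized setting, FedAvg with local steps and a constant step size can use about $1+\sqrt{l/(EL)}$ devices efficiently. Up to constants, the only improvement available from an admissible schedule is to give up local steps. A server step size removes the limit as long as $NE\le l/L$.

Theorem 1 has three restrictions. It assumes that $L/\mu$ exceeds a constant. Some such condition is needed, because $L=\mu$ forces quadratic objectives and Theorem 4(a) then gives a better rate. The dimension of the hard problem grows with $NT$, although the examples in Theorem 4 do not depend on $T$. Finally, for $N>\rho$ we do not treat schedules with steps above $2/L$. As $N\to\infty$ that case includes the acceleration of gradient descent by long steps (Altschuler and Parrilo, 2023).

## Appendix A. Proof of the Lower Bounds

### A.1 The Hard Problem and Key Lemmas

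Let $L\ge6000\mu$ and fix an integer $d\ge\max\{\kappa,(NT)^2/p\}$. Write $w=(u,z)\in\mathbb R\times\mathbb R^d$, and let $\mathbf e_j$ be the unit vector of the coordinate $z_j$. Set
$$
\gamma=\sqrt{\frac{200\mu}L},\qquad \delta=3\gamma^2=\frac{600\rho}\kappa,\qquad\Lambda=\frac L{40},\qquad\lambda=\frac l3 .
$$
Then $\gamma^2\le1/30$, $\delta\le1/10$ and $\Lambda\gamma^2=5\mu$. Define the cone $\mathcal C=\{(u,z):\|z\|\le2\gamma u\}$.

Every device holds the samples $j=1,\dots,d$, with losses
$$\ell(w;j)=\frac\mu2\|w\|^2+h(w)+f_j(w),$$
where
$$h(w)=\frac{\Lambda(1+4\gamma^2)}2\operatorname{dist}(w,\mathcal C)^2,\qquad f_j(w)=\frac12\big(\sqrt\mu\,\|w\|-\sqrt\lambda\,z_j\big)_+^2 .$$
The minimizer is $w^*=0$, and we start at $w_0=(1,0)$.

Let $\mathcal A$ be the event that all $NT$ sampled indices are distinct. A union bound gives $\mathbb P(\mathcal A)\ge1-p$. Our potential is the convex function
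$$\varphi(u,z)=u+\gamma\|z\| .$$
We state two lemmas and defer their proofs.

**Lemma 1 (Validity).** *This problem belongs to $\mathcal P(l,L,\mu)$.*

**Lemma 2 (One round progress).** *On $\mathcal A$, consider a round with admissible step sizes, in a run with any server step size. Suppose it starts at a point $w$ with $\varphi(w)>0$, and let $v$ be the average of the local models at its end. Then*
$$\varphi(v)\ge e^{-CS/(2\kappa)}\varphi(w).$$
*If $E\ge2$ and the step size is a constant $\alpha$, then*
$$\varphi(v)\ge(1+\mu\alpha/2)^{E/2}\,e^{-CS_{\rm c}/(2\kappa)}\varphi(w).$$

**Proof of Theorem 1.** By Cauchy–Schwarz, $\varphi(w)^2\le(1+\gamma^2)\|w\|^2$. Hence
$$F(w)\ge\frac\mu2\|w\|^2\ge\frac\mu3\varphi(w)^2.\tag{1}$$
Since $\varphi(w_0)=1$, both claims follow from $R$ applications of Lemma 2. ∎

**Proof of the lower bound in Corollary 1.** Apply Theorem 1(a) with $\mu=\min\{L/6000,\,l/(CSR)\}$, so that $CSR/\kappa\le1$. This bounds $F(\bar w_T)$ from below by $\mu/(3e)$. To obtain the bound at time $t<T$, replace $\alpha_t,\alpha_{t+1},\dots$ by zero. The new schedule is admissible and its final average is $\bar w_t$. ∎

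**Proof of Theorem 3(a).** Since $\varphi$ is convex and $\eta\ge1$, Lemma 2 gives
$$
\varphi(w+\eta(v-w))\ge\varphi(w)+\eta\big(\varphi(v)-\varphi(w)\big)\ge\Big(1-\frac{C\eta S}{2\kappa}\Big)\varphi(w)\ge e^{-C\eta S/\kappa}\varphi(w).
$$
The last step uses $1-y\ge e^{-2y}$ on $[0,1/2]$. Iterate and apply (1). For constant step sizes, use the second part of Lemma 2. ∎

### A.2 Deferred Proofs of Key Lemmas

**Proof of Lemma 1.** Half the squared distance to a closed convex set is convex and $1$-smooth. So $h$ is convex and $(L/30)$-smooth.

The function $\psi_j(w)=\sqrt\mu\|w\|-\sqrt\lambda z_j$ is convex, and therefore so is $f_j=\frac12(\psi_j)_+^2$. The gradient of $f_j$ is continuous everywhere and locally Lipschitz away from the origin. It thus suffices to bound the Hessian almost everywhere.

The Hessian vanishes where $\psi_j<0$. Where $\psi_j>0$ it equals $\nabla\psi_j\nabla\psi_j^\top+\psi_j\nabla^2\psi_j$, with
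$$\nabla\psi_j=\sqrt\mu\,\frac w{\|w\|}-\sqrt\lambda\,\mathbf e_j,\qquad 0\preceq\nabla^2\psi_j\preceq\frac{\sqrt\mu}{\|w\|}I .$$
Consequently
$$\nabla^2f_j\preceq\Big(3\mu+\sqrt{\lambda\mu}\,\frac{|z_j|}{\|w\|}\Big)I+2\lambda\,\mathbf e_j\mathbf e_j^\top .$$
Each loss therefore has smoothness at most $4\mu+L/30+2\lambda+\sqrt{\lambda\mu}\le l$.

Now average over $j$. Using $\sum_j|z_j|\le\sqrt d\,\|w\|$ and $d\ge l/\mu$, the smoothness of $F$ is at most
$$4\mu+\frac L{30}+\sqrt{\frac{\lambda\mu}d}+\frac{2\lambda}d\le6\mu+\frac L{30}\le L .$$
Every loss is nonnegative, is $\mu$-strongly convex, and vanishes at $0$. ∎

To prove Lemma 2, we first reduce a round to a deterministic recursion. Work on $\mathcal A$ and number the times in the round $t=0,\dots,E$, taking the values at time $E$ before averaging. Put $x_t=\mu\alpha_t$.

The $z$-part of $\nabla\ell(w;j)$ lies in the span of $z$ and $\mathbf e_j$. The $z$-part of every iterate is therefore supported on indices drawn earlier. On $\mathcal A$, when $j$ is drawn, we have $z_j=0$ on all devices, and so
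$$\nabla f_j(w)=\mu w-\sqrt{\lambda\mu}\,\|w\|\,\mathbf e_j .$$
On the open set $\{u+2\gamma\|z\|>0\}$, which contains $\{\varphi>0\}$, we have $h(w)=\frac\Lambda2(\|z\|-2\gamma u)_+^2$.

Suppose that at time $t$ all devices share the first coordinate $u_t$ and the norm $r_t=\|z_t^k\|$, and that $u_t+\gamma r_t>0$. This holds at $t=0$. Let $y_t=(r_t-2\gamma u_t)_+$. If $r_t=0$ then $y_t=0$, and we read $y_t/r_t$ as $0$. The update is
$$
\begin{aligned}
u_{t+1}&=(1-2x_t)u_t+2\gamma\alpha_t\Lambda y_t,\\
z_{t+1}^k&=\beta_tz_t^k+\sigma_t\,\mathbf e_{\xi_t^k},
\end{aligned}\tag{2}
$$
where
$$\beta_t=1-2x_t-\alpha_t\Lambda y_t/r_t\le1,\qquad\sigma_t=\alpha_t\sqrt{\lambda\mu\,(u_t^2+r_t^2)} .$$
The $N$ new unit vectors are orthogonal to one another and to every $z_t^k$. So the devices again share $u_{t+1}$ and $r_{t+1}$. With $\bar r_t=\|\frac1N\sum_kz_t^k\|\le r_t$, we obtain
$$r_{t+1}^2=\beta_t^2r_t^2+\sigma_t^2,\qquad\bar r_{t+1}^2=\beta_t^2\bar r_t^2+\sigma_t^2/N.\tag{3}$$

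Define the potentials of a local iterate and of the average iterate:
$$\Psi_t=u_t+\gamma r_t,\qquad\Phi_t=u_t+\gamma\bar r_t\le\Psi_t .$$
Then $\Psi_0=\Phi_0=\varphi(w)$ and $\Phi_E=\varphi(v)$. Call step $t$ *near* if $r_t<3\gamma\Psi_t$, and *far* otherwise.

**Lemma 3 (One step progress).** *Suppose $\Phi_t>0$, and let $(\phi,M)$ be either $(\Psi,1)$ or $(\Phi,N)$.*

*(i) In all cases, $\phi_{t+1}\ge(1-2x_t)\phi_t$.*

*(ii) If step $t$ is far, then $\phi_{t+1}\ge(1+3x_t)\phi_t$.*

*(iii) If step $t$ is near, and $\theta>0$ satisfies $\theta^2M\le36\rho$ and $x_t\ge100\,\theta M/\kappa$, then $\phi_{t+1}\ge(1+(\theta-2)x_t)\phi_t$.*

**Proof.** Drop the index $t$. Let $b=r$ in the first case and $b=\bar r$ in the second. By (2) and (3),
$$
\phi_{t+1}=(1-2x)\phi+\gamma\alpha\Lambda\Big(2y-\frac yr\,b\Big)+\gamma\Big(\sqrt{\beta^2b^2+\sigma^2/M}-\beta b\Big).
$$
The map $a\mapsto\sqrt{a^2+\sigma^2/M}-a$ is nonincreasing on $\mathbb R$, and $\beta b\le b\le r$. Hence
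$$\phi_{t+1}\ge(1-2x)\phi+\gamma\alpha\Lambda y+\gamma\Big(\sqrt{r^2+\sigma^2/M}-r\Big).\tag{4}$$
The last two terms are nonnegative, which proves (i).

In a far step, $y\ge r-2\gamma\Psi\ge\gamma\Psi$, because $u\le\Psi$. Thus $\gamma\alpha\Lambda y\ge5x\Psi\ge5x\phi$, which proves (ii).

In a near step, $\gamma r\le\delta\Psi$. Also $u^2+r^2\ge\Psi^2/(1+\gamma^2)\ge\frac34\Psi^2$, so $\gamma^2\sigma^2\ge50\rho x^2\Psi^2$. The last term of (4) is therefore at least
$$\Big(\sqrt{\delta^2+50\rho x^2/M}-\delta\Big)\Psi .$$
The hypotheses of (iii) give
$$\theta^2x^2\le\frac{36\rho x^2}M,\qquad 2\delta\theta x=\frac{1200\rho\,\theta x}\kappa\le\frac{12\rho x^2}M .$$
So $(\delta+\theta x)^2\le\delta^2+50\rho x^2/M$. The last term of (4) is then at least $\theta x\Psi\ge\theta x\phi$, which proves (iii). ∎

**Proof of Lemma 2.** Put
$$\bar x=\frac{500\min\{N,\rho\}}\kappa\le\frac1{12},\qquad P_t=\prod_{i<t}(1+3x_i).$$
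Call step $t$ *useful* if it is near and $x_t\le\bar x$.

*Step 1: only useful steps make progress.* Suppose $\Phi_t>0$. We claim that for both $\phi=\Psi$ and $\phi=\Phi$,
$$
\phi_{t+1}\ge\begin{cases}(1+3x_t)\,\phi_t&\text{if $t$ is not useful},\\(1-2x_t)\,\phi_t\ge e^{-6x_t}(1+3x_t)\,\phi_t&\text{if $t$ is useful}.\end{cases}\tag{5}
$$
The second line follows from Lemma 3(i), since $1-2x\ge e^{-3x}$ on $[0,1/12]$ and $1+3x\le e^{3x}$. For far steps, the first line is Lemma 3(ii).

The remaining steps are near and have $x_t>\bar x$. They cannot occur if $N>\rho$, since admissibility then gives $x_t\le2\rho/\kappa<\bar x$. If $N\le\rho$, Lemma 3(iii) applies with $\theta=5$ for both values of $M$. This proves (5).

By induction, $\Phi_t>0$ throughout the round, so (2)–(5) hold at every step. Multiplying the inequalities (5) gives
$$\Phi_E\ge\Phi_0P_E\,e^{-6E\bar x}\ge\Phi_0P_E\,e^{-3000NE/\kappa}.\tag{6}$$
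If no step is useful, then $\Phi_E\ge P_E\Phi_0$ and both claims follow. Otherwise, let $\tau$ be the last useful step.

*Step 2: progress before $\tau$.* Put
$$\omega=\sqrt{\rho/E},\qquad\underline x=100(5+\omega)/\kappa .$$
Let $X$ be the sum of $x_t$ over the useful steps $t<\tau$ with $x_t\ge\underline x$. By (5),
$$\Phi_\tau\ge\Phi_0P_\tau\,e^{-6E\underline x}\,e^{-6X}.\tag{7}$$

The local potential gives a second bound. For each step counted in $X$, apply Lemma 3(iii) with $M=1$ and $\theta=5+\omega\le6\sqrt\rho$:
$$\Psi_{t+1}\ge(1+3x_t+\omega x_t)\Psi_t\ge(1+3x_t)(1+\omega x_t/2)\Psi_t .$$
Use (5) for the other steps, and note that $\prod(1+\omega x_t/2)\ge1+\omega X/2$. Since step $\tau$ is near, $\Phi_\tau\ge u_\tau=\Psi_\tau-\gamma r_\tau\ge(1-\delta)\Psi_\tau$. Therefore
$$\Phi_\tau\ge\Phi_0P_\tau\,e^{-6E\underline x}\,(1-\delta)(1+\omega X/2).\tag{8}$$

If $X\le3\delta/\omega$, use (7). Otherwise use (8), together with $(1-\delta)(1+3\delta/2)\ge1$. In both cases $\Phi_\tau\ge\Phi_0P_\tau\exp(-6E\underline x-18\delta/\omega)$. Moreover,
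$$6E\underline x+\frac{18\delta}\omega=\frac{3000E+11400\sqrt{E\rho}}\kappa\le\frac{14400\max\{E,\sqrt{E\rho}\}}\kappa .$$

*Step 3: the rest of the round.* No step after $\tau$ is useful, so (5) yields
$$\Phi_E\ge\Phi_0\,(1-2x_\tau)\prod_{t\ne\tau}(1+3x_t)\cdot\exp\Big(-\frac{14400\max\{E,\sqrt{E\rho}\}}\kappa\Big).\tag{9}$$
Here $1-2x_\tau\ge e^{-6\bar x}=e^{-3000\min\{N,\rho\}/\kappa}$. Also
$$S=\min\big\{NE,\max\{E,\sqrt{E\rho},\min\{N,\rho\}\}\big\}.$$
The better of (6) and (9) thus gives $\Phi_E\ge e^{-17400S/\kappa}\Phi_0$, which implies the first claim.

Finally, let $E\ge2$ and $x_t\equiv x$. A useful step exists, so $x\le1/12$, and $(1-2x)(1+3x)=1+x-6x^2\ge1+x/2$. Hence both $P_E$ and $(1-2x)(1+3x)^{E-1}$ are at least $(1+x/2)^{E-1}\ge(1+x/2)^{E/2}$. The better of (6) and (9) gives the second claim. ∎

## Appendix B. Proof of the Upper Bounds

Translate so that $w^*=0$. The standard inequalities for smooth convex functions, applied to each loss and to $F_k$, give
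$$
\mathbb E_\xi\|\nabla\ell(w;\xi)\|^2\le\min\{2lF_k(w),\ l\langle w,\nabla F_k(w)\rangle\},\qquad\|\nabla F_k(w)\|^2\le2LF_k(w).\tag{10}
$$
For all $v$ and $w$ we also have
$$
F_k(v)\le2F_k(w)+L\|v-w\|^2,\qquad\langle w,\nabla F_k(v)\rangle\ge F_k(w)-\frac L2\|v-w\|^2.\tag{11}
$$
The first follows from smoothness, Young's inequality and (10). The second is the sum of $\langle v,\nabla F_k(v)\rangle\ge F_k(v)$ and $\langle w-v,\nabla F_k(v)\rangle\ge F_k(w)-F_k(v)-\frac L2\|v-w\|^2$.

**Lemma 4 (Small steps).** *A constant step size $\alpha\le1/l$ gives $\mathbb E\|\bar w_T\|^2\le(1-\alpha\mu)^T\|w_0\|^2$.*

**Proof.** By (10),
$$\mathbb E_\xi\|w-\alpha\nabla\ell(w;\xi)\|^2\le\|w\|^2-\alpha\langle w,\nabla F_k(w)\rangle\le(1-\alpha\mu)\|w\|^2 .$$
Averaging does not increase $\frac1N\sum_k\|w_t^k\|^2$. ∎

**Lemma 5 (Large steps).** *Let $\mu\ge0$ and $\eta\ge1$. Suppose a round starts at $w$ and uses fixed step sizes $\alpha_0,\dots,\alpha_{E-1}$ with sum $A$, where*
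$$\eta A\le\frac1{48L},\qquad\eta\max_t\alpha_t\le\frac N{48l},\qquad B:=\sum_{t\le E-2}\alpha_t^2\le\frac1{24lL}.$$
*Then the next server model $w^+$ satisfies $\mathbb E\|w^+\|^2\le\|w\|^2-\frac12\eta AF(w)$.*

**Proof.** We show by induction that, for $t\le E-1$,
$$L\,\mathbb E\|w_t^k-w\|^2\le F_k(w),\qquad\mathbb EF_k(w_t^k)\le3F_k(w).\tag{12}$$
The first inequality implies the second by (11), and it is trivial at $t=0$.

Split each stochastic gradient into its conditional mean and its noise. The noise terms are uncorrelated across times and devices. By Cauchy–Schwarz, (10) and the induction hypothesis,
$$
\mathbb E\|w_t^k-w\|^2\le2A\sum_{i<t}\alpha_i\cdot6LF_k(w)+2\sum_{i<t}\alpha_i^2\cdot6lF_k(w)\le12(LA^2+lB)F_k(w).
$$
Since $L^2A^2+lLB\le1/12$, this proves (12).

Write $w^+=w-\eta D$, where $D=\frac1N\sum_{k,t}\alpha_t\nabla\ell(w_t^k;\xi_t^k)$. By (11) and (12), $\mathbb E\langle w,D\rangle\ge AF(w)/2$. The same splitting gives
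$$\eta^2\,\mathbb E\|D\|^2\le12\eta^2\Big(LA^2+\frac lN\sum_t\alpha_t^2\Big)F(w)\le\frac{\eta A}2F(w).$$
Expanding $\|w-\eta D\|^2$ finishes the proof. ∎

**Proof of Theorems 2 and 3(b), and of the upper bound in Corollary 1.** If $E>\rho$, then $S=S_{\rm c}=E$ and Lemma 4 proves Theorem 2. The hypotheses of the other two statements exclude this case.

Let $E\le\rho$, so that $S_{\rm c}=\min\{NE,\sqrt{E\rho}\}\le\rho$. The constant step size $S_{\rm c}/(48El)$ has $A=S_{\rm c}/(48l)$ and $B\le1/(48^2lL)$. It satisfies Lemma 5 whenever $\eta S_{\rm c}\le\min\{NE,\rho\}$, and in particular for $\eta=1$. If $S>S_{\rm c}$, then $S=\min\{N,\rho\}$, and the single-step schedule satisfies Lemma 5 with $\eta=1$, $A=S/(48l)$ and $B=0$.

For $\mu>0$ we have $F(w)\ge\frac\mu2\|w\|^2$, so each round multiplies $\mathbb E\|w\|^2$ by at most $1-\mu\eta A/4$. Together with $F(w)\le\frac L2\|w\|^2$, this proves both theorems.

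For $\mu=0$, summing Lemma 5 over the rounds gives $\sum_{m<R}\mathbb EF(\bar w_{mE})\le96l\|w_0\|^2/S$. Together with $F(w_0)\le\frac L2\|w_0\|^2$, this proves the corollary. ∎

## Appendix C. Proof of the Results for Linear Regression

**Proof of Theorem 4(a).** If $s_*<1$, then $\bar s=1$ and Lemma 4 applies. Otherwise $s:=\alpha l\le s_*/2$ and $\alpha L\le1/2$.

Take $w^*=0$ and fix a round starting at $w$. Consider a device with Hessian $H$. Let $m_t$ and $\Sigma_t$ be the mean and covariance of its iterate $w_t$ before averaging, and put $V_t=\operatorname{tr}\Sigma_t$. Since $m_{t+1}=(I-\alpha H)m_t$,
$$\|m_t\|^2-2\alpha\,m_t^\top Hm_t\le\|m_{t+1}\|^2\le\|m_t\|^2-\tfrac32\alpha\,m_t^\top Hm_t .\tag{13}$$
By (10),
$$\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2+(\alpha^2l-2\alpha)\big(m_t^\top Hm_t+\operatorname{tr}(H\Sigma_t)\big).$$
Subtract the left inequality of (13) and use $\mu V_t\le\operatorname{tr}(H\Sigma_t)\le LV_t$. With $q=1+s_*^2/\rho$, we get
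$$V_{t+1}\le(1-2\alpha\mu+s^2/\rho)V_t+\alpha s\,m_t^\top Hm_t\le(1-\alpha\mu)\,qV_t+\alpha s\,m_t^\top Hm_t .$$

Define $U_t=\|m_t\|^2+q^{E-t}V_t/N$. The definition of $s_*$ gives $q^{E-t-1}s/N\le s/s_*\le1/2$. Therefore
$$U_{t+1}\le\|m_t\|^2-\alpha\,m_t^\top Hm_t+(1-\alpha\mu)\,q^{E-t}V_t/N\le(1-\alpha\mu)U_t .$$
The devices are independent given $w$, so their average $v$ satisfies
$$\mathbb E\|v\|^2=\Big\|\frac1N\sum_km_E^k\Big\|^2+\frac1{N^2}\sum_kV_E^k\le\frac1N\sum_kU_E^k\le(1-\alpha\mu)^E\|w\|^2 .$$
Iterate over the rounds and use smoothness. ∎

**Proof of Theorem 4(b).** Let $n=\lfloor\rho\rfloor$. Give every device the $n$ losses $\frac{nL}2w_j^2$ on $\mathbb R^n$. They are $l$-smooth, and $F(w)=\frac L2\|w\|^2$.

Put $a=\alpha L$. A local step multiplies a given coordinate by $1-na$ with probability $1/n$, and by $1$ otherwise. This multiplier has squared mean $b=(1-a)^2$ and second moment $Q=b+(n-1)a^2$. Each round therefore multiplies $\mathbb EF$ by exactly
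$$G=b^E+\frac{Q^E-b^E}N .$$
If $a>2$, then $G\ge b^E>1$.

Now let $a\le2$ and $s:=\alpha l=a\rho\ge8\bar s$. Then $1\le\bar s\le\rho/4$, so $\rho\ge4$ and $s\ge8\max\{1,s_*\}$. It follows that $n\ge3\rho/4$ and $n-1\ge\rho/2$, and hence
$$(n-1)a\ge4s_*,\qquad Q-1=a(na-2)\ge\frac{s^2}{2\rho}.$$
By Jensen's inequality,
$$\frac1E\sum_{t<E}Q^t=\frac1{Q-1}\int_1^Qy^{E-1}\,dy\ge\Big(\frac{1+Q}2\Big)^{E-1}\ge\Big(1+\frac{s_*^2}\rho\Big)^{E-1}=\frac N{s_*}.$$
Put $Z=\sum_{t<E}b^t\ge1$. The sequences $Q^{E-1-t}$ and $b^t$ are both nonincreasing in $t$, so Chebyshev's sum inequality gives
$$Q^E-b^E=(n-1)a^2\sum_{t<E}Q^{E-1-t}b^t\ge(n-1)a^2\,\frac N{s_*}\,Z\ge4aNZ .$$
Since $1-b^E=(1-b)Z\le2aZ$, we conclude that $G\ge1+2a>1$. ∎

**Proof of Theorem 4(c).** Give every device the single loss $\frac\mu2w^2$ on $\mathbb R$. Then $F(\bar w_T)=(1-\alpha\mu)^{2T}F(w_0)$, and $\alpha\mu\le8\bar s/\kappa\le8\mu/L\le1/2$. Apply $1-y\ge e^{-2y}$ on $[0,1/2]$. ∎
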